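# A Short Proof of the Accuracy Bound for Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ihler (2007) bounded the error of loopy belief propagation (BP) in discrete pairwise Markov random fields by a recursion on the tree of self-avoiding walks. We give a short, self-contained proof of this theorem, with the same constant, for arbitrary finite alphabets and external forcing functions. A single induction compares partial partition functions with the messages that BP computes on the original graph. The contraction inequality it needs, which the original proof imports, follows from one application of the Cauchy–Schwarz inequality.

## 1 INTRODUCTION

Belief propagation (Pearl, 1988) estimates the marginals of a graphical model by passing messages along its edges. On a tree the estimates are exact. On a graph with cycles they are often good, but guarantees are harder to come by. One such guarantee is Theorem 4 of Ihler (2007), which bounds the distance between a belief and the true marginal using only the graph and the strengths of its potentials. It applies whether or not BP converges.

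The original argument has several layers. A contraction inequality from Ihler et al. (2005) yields a stability theorem for tree-structured models. That theorem starts a second induction, which breaks cycles by splitting vertices as in Weitz (2006). At each split, both the BP messages and the walk trees of the new graph must be related to those of the old one.

Here we prove the theorem with one lemma and one induction. We divide a partition function by the BP messages that approximate it, and bound the effect of changing one argument of the quotient. BP is never run on a modified graph, and no graphical model is built on a tree. The device of changing arguments one at a time is Weitz's, and Ihler uses it as well. The lemma is also a known inequality. Our contribution is the direct induction, together with a derivation of the lemma that needs no optimization.

Sections 2 and 3 define the model and the bound. Section 4 proves the lemma and Section 5 the theorem. Section 6 compares the argument with earlier ones. No outside result other than Cauchy–Schwarz is used.

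## 2 GRAPHICAL MODELS

Let $G=(V,\mathcal E)$ be a finite simple graph, and let $\Gamma_s$ be the set of neighbors of $s$. Each vertex carries a variable $x_s$ in a finite set $\mathcal X_s$, and

$$p(\mathbf x)\propto\prod_{s\in V}\lambda_s(x_s)\prod_{(s,t)\in\mathcal E}\psi_{st}(x_s,x_t).$$

We write $\psi_{st}(a,c)=\psi_{ts}(c,a)$. As in Ihler (2007), the potentials have finite strength: they are positive matrices, with strength $d(\psi)$ given by

$$d(\psi)^4=\max_{a,b,c,c'}\frac{\psi(a,c)\,\psi(b,c')}{\psi(b,c)\,\psi(a,c')}.$$

We abbreviate $D_{st}=d(\psi_{st})^2$. The functions $\lambda_s$ are nonnegative and not identically zero, so indicators are allowed.

### 2.1 BELIEF PROPAGATION

We let BP use its own single-node functions $\hat\lambda_s$, also nonnegative and not identically zero, subject to

$$\hat\lambda_s=\lambda_s\qquad\text{for all } s \text{ outside a set } A\subseteq V.$$

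This covers both families of forcing functions in Ihler's theorem. Take $\lambda$ to be his $\Lambda_{A'}$ and $\hat\lambda$ to be the product of his $\Lambda_{A'}$ and $\Lambda_A$, with absent functions equal to $1$. Ordinary BP is the case $A=\emptyset$.

Write $(\psi M)(a)=\sum_c\psi(a,c)M(c)$. From any positive initial messages $m^0_{ts}$, BP iterates

$$m^n_{ts}\propto\psi_{st}M^{n-1}_{ts},\qquad M^n_{ts}=\hat\lambda_t\prod_{u\in\Gamma_t\setminus s}m^n_{ut}. \tag{1}$$

Every message $m^n_{ts}$ is a positive function on $\mathcal X_s$. The belief at $t$ is $M^n_t\propto\hat\lambda_t\prod_{u\in\Gamma_t}m^n_{ut}$.

## 3 SELF-AVOIDING WALK TREES

Fix a vertex $v$. The self-avoiding walk (SAW) tree has one node for each non-backtracking walk $w=[w_0,\dots,w_k]$ from $w_0=v$ in which $w_0,\dots,w_{k-1}$ are distinct. Its root is $[v]$.

If $w_k$ repeats an earlier vertex, then $w$ is a *cycle-induced leaf*. Otherwise $w$ is self-avoiding, and its children are the one-step extensions $wu$ with $u\in\Gamma_w$. Here $\Gamma_w=\Gamma_{w_k}\setminus w_{k-1}$, except that $\Gamma_{[v]}=\Gamma_v$. This is the complete tree, which Ihler denotes $T_{\rm SAW}(G,v,n)$ for $n>|V|$.

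Let $S$ consist of the cycle-induced leaves and the nodes whose last vertex lies in $A$. Put

$$K(D,\delta)=\frac{D\delta+1}{D+\delta},\qquad K(D,\infty)=D.$$

For a node $w$ with last vertex $t$, define

$$\delta_w=\begin{cases}\infty & w\in S,\\[2pt] \prod_{u\in\Gamma_w}K(D_{tu},\delta_{wu}) & w\notin S.\end{cases} \tag{2}$$

Ihler's bound is the value at the root, $\delta_0=\delta_{[v]}$.

At a leaf outside $S$, the empty product gives $\delta_w=1$. Ihler (2007) prints $0$ in this case, which must be read as $\log\delta_w=0$. Taken literally, it would give $\delta_0=1/D$ on a single edge, whereas the quantity being bounded is never less than $1$.

## 4 BOUNDS ON MESSAGES

Following Ihler et al. (2005), we measure a positive function $E$ by its *dynamic range*,

$$d(E)=\sqrt{\max E/\min E}.$$

For nonnegative, nonzero functions $Q$ and $M$ and finite $\delta$, the statement $d(Q/M)\le\delta$ means that $Q=EM$ pointwise for some positive $E$ with $d(E)\le\delta$. For $\delta=\infty$ it imposes no condition. Normalization of $Q$ and $M$ is irrelevant.

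The next inequality is the contraction bound of Ihler et al. (2005), a sharp nonlinear form of the theorem of Birkhoff (1957). As a bound on the ratio $\langle XE\rangle/(\langle X\rangle\langle E\rangle)$ of averages, it goes back at least to Karamata (1948).

**Lemma 1.** *Let $\psi$ be a positive matrix and $D=d(\psi)^2$. If $Q$ and $M$ are nonnegative and nonzero, and $d(Q/M)\le\delta\le\infty$, then*

$$d(\psi Q/\psi M)\le K(D,\delta).$$

*Proof.* Fix two rows $a,b$. We must show that

$$\rho=\frac{(\psi Q)(a)}{(\psi Q)(b)}\Big/\frac{(\psi M)(a)}{(\psi M)(b)}\ \le\ K(D,\delta)^2.$$

Rescaling row $a$ does not change $\rho$, so assume that $X=\psi(a,\cdot)/\psi(b,\cdot)$ takes values in $[1,D^2]$. Both fractions in $\rho$ are weighted averages of $X$. Hence $\rho\le D^2$, which settles the case $\delta=\infty$.

Otherwise, rescale $Q$ so that $Q=EM$ with $1\le E\le\delta^2$. Then $\rho=\langle XE\rangle/(\langle X\rangle\langle E\rangle)$, where $\langle\cdot\rangle$ is the average with weights proportional to $\psi(b,c)M(c)$. Write

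$$X=1+(D^2-1)f,\qquad E=1+(\delta^2-1)g,\qquad 0\le f,g\le1.$$

Let $\bar f=\langle f\rangle$, $\bar g=\langle g\rangle$ and $\kappa=\min\{\bar f(1-\bar g),\ \bar g(1-\bar f)\}$. Since $fg\le f$ and $fg\le g$, we have $\langle fg\rangle-\bar f\bar g\le\kappa$, and so

$$\langle XE\rangle-\langle X\rangle\langle E\rangle\le(D^2-1)(\delta^2-1)\,\kappa.$$

By Cauchy–Schwarz,

$$\begin{aligned}\langle X\rangle\langle E\rangle&=\big(D^2\bar f+(1-\bar f)\big)\big((1-\bar g)+\delta^2\bar g\big)\\ &\ge\Big(D\sqrt{\bar f(1-\bar g)}+\delta\sqrt{\bar g(1-\bar f)}\Big)^2\ \ge\ (D+\delta)^2\kappa.\end{aligned}$$

Therefore

$$\rho\le1+\frac{(D^2-1)(\delta^2-1)}{(D+\delta)^2}=\Big(\frac{D\delta+1}{D+\delta}\Big)^2.\qquad\square$$

## 5 ACCURACY BOUNDS

We can now prove Theorem 4 of Ihler (2007), which is stated there for $n>|V|$. Binary variables need no separate treatment.

**Theorem 2.** *For every $n\ge|V|$,*

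$$d\big(p(x_v)/M^n_v(x_v)\big)\le\delta_0.$$

*Proof.* A *labeling* $y$ chooses a value $y_{rs}\in\mathcal X_r$ for every ordered pair of neighbors $(r,s)$. Think of $y_{rs}$ as the value that $r$ shows to $s$. Let $y^{t\leftarrow a}$ be the result of setting $y_{tu}=a$ for all $u\in\Gamma_t$.

Let $w=[w_0,\dots,w_k]$ be a self-avoiding walk from $v$, ending at $t=w_k$. Sum over the variables off the walk, using labels for those on it:

$$Z_w(y)=\sum_{(x_s)_{s\notin w}}\ \prod_{s\notin w}\lambda_s(x_s)\prod_{\substack{(r,s)\in\mathcal E\\ \text{not traversed by }w}}\psi_{rs}(z_{rs},z_{sr}),\qquad z_{rs}=\begin{cases}y_{rs}&r\in w,\\ x_r&r\notin w.\end{cases} \tag{3}$$

This sum is positive. Define two functions on $\mathcal X_t$,

$$Q^y_w(a)=\lambda_t(a)\,Z_w(y^{t\leftarrow a}),\qquad M_w(a)=\hat\lambda_t(a)\prod_{u\in\Gamma_w}m^{n-k}_{ut}(a),$$

noting that $n-k\ge1$ because $k<|V|$. For $w=[v]$, they are proportional to the true marginal and the belief. It therefore suffices to show that

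$$d(Q^y_w/M_w)\le\delta_w\qquad\text{for every labeling } y. \tag{4}$$

We prove (4) by induction from longer walks to shorter ones. If $t\in A$, then $\delta_w=\infty$ and there is nothing to prove. Otherwise $\hat\lambda_t=\lambda_t$, so

$$Q^y_w(a)=R(y^{t\leftarrow a})\,M_w(a),\qquad\text{where}\quad R(y)=\frac{Z_w(y)}{\prod_{u\in\Gamma_w}m^{n-k}_{ut}(y_{tu})}. \tag{5}$$

Take $u\in\Gamma_w$, and let $y_{tu}$ vary while all other labels are held at arbitrary values. This label enters (3) only through the factor $\psi_{tu}(y_{tu},z_{ut})$. Grouping the terms of (3) by the value of $z_{ut}$, and recalling (1), we get

$$Z_w(y)=(\psi_{tu}Q)(y_{tu}),\qquad m^{n-k}_{ut}\propto\psi_{tu}M^{n-k-1}_{ut},$$

where $Q$ is nonnegative, nonzero and independent of $y_{tu}$. Moreover,

$$d(Q/M^{n-k-1}_{ut})\le\delta_{wu}.$$

Indeed, if $u\in w$ then $\delta_{wu}=\infty$. If $u\notin w$, then $Q=Q^y_{wu}$ and $M^{n-k-1}_{ut}=M_{wu}$, so this is the inductive hypothesis. By Lemma 1, changing $y_{tu}$ alone multiplies $R$ by at most $K(D_{tu},\delta_{wu})^2$.

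Now pass from $y^{t\leftarrow b}$ to $y^{t\leftarrow a}$ one label at a time. The label that $t$ shows to its predecessor, if it has one, does not occur in $R$. Hence, for all $a,b\in\mathcal X_t$,

$$\frac{R(y^{t\leftarrow a})}{R(y^{t\leftarrow b})}\le\prod_{u\in\Gamma_w}K(D_{tu},\delta_{wu})^2=\delta_w^2.$$

With (5), this is (4). A walk with no self-avoiding extension makes no use of the inductive hypothesis, so the base case is included. $\square$

A triangle on $v,s,t$, with all single-node functions equal to $1$, shows what is happening. There $Z_{[v]}$ is the matrix product $\psi_{vs}\psi_{st}\psi_{tv}$, indexed by $(y_{vs},y_{vt})$, and the true marginal is proportional to its diagonal. We move from entry $(b,b)$ to entry $(a,a)$ by way of $(a,b)$. The step within a column is compared with the message from $s$, and the step within a row with the message from $t$. These two steps are the two branches of the SAW tree.

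The proof asks nothing of a node with $\delta_w=\infty$, so $S$ may be enlarged at will. This justifies the early termination of the recursion that Ihler suggests. If all nodes with $k=n$ are put in $S$, the condition $n\ge|V|$ can also be dropped, since it served only to ensure $n-k\ge1$.

## 6 COMPARISON WITH EARLIER PROOFS

The closest argument is that of Ihler (2007), and we know of no other proof of the full theorem. Our labels play the role of Weitz's vertex copies, and our last step is his telescoping product. The saving comes from telescoping the quotient $R$, whose denominator consists of the actual messages on $G$. Three parts of the original proof then disappear:

- **The stability theorem for trees** (Theorem 1 there), which serves as the base case and has its own induction. Here trees are not a special case.
- **The transfer of messages between graphs.** The original inductive hypothesis concerns BP on a split graph with added forcing functions, which must afterwards be removed. Here the messages and the set $A$ never change.
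- **The accounting of cycles.** The original proof counts the vertices on cycles, and matches the SAW trees and cycle-induced leaves of the split graph with those of $G$. Here the induction follows (2) directly. It also covers a root that lies on no cycle, for which splitting does not lower that count.

Lemma 1 cannot be removed in the same way, because the theorem contains it. For positive $Q$ and $M$, take a path $v,t,s$ with $A=\{s\}$ and $\psi_{vt}=\psi$, and let $\psi_{ts}$ have the two columns $Q$ and $M$. Concentrate $\lambda_s$ on the first column and $\hat\lambda_s$ on the second. Theorem 2 then reads $d(\psi Q/\psi M)\le K(D,d(Q/M))$.

Recent elementary proofs of that inequality go through an extremal problem. Cohen and Fausti (2023, Theorem 2.6) use fractional linear maps and then minimize a rational function. Kritchevski (2025) reduces to $2\times2$ matrices by pushing coordinates to their extremes, and then maximizes by differentiation. The proof in Section 4 needs neither a reduction of dimension nor calculus. Its ingredients are classical, and we claim no priority over the older literature on Karamata's inequality.

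Other related work proves different statements. Mooij and Kappen (2008) bound marginals and beliefs by propagating boxes of measures over subtrees and SAW trees. Shi et al. (2010) build on Ihler's result to refine the intervals for individual probabilities. Nair and Tetali (2007) and Gamarnik and Katz (2012) give telescoping recursions for exact marginals over general alphabets. Li and Yang (2026) combine such a recursion with Birkhoff's linear contraction bound to obtain spatial mixing and counting algorithms. Their spatial mixing argument is close in spirit to ours, but compares two exact marginals.

## 7 CONCLUSIONS AND FUTURE DIRECTIONS

Ihler's accuracy bound follows from a covariance estimate on one edge and an induction along self-avoiding walks. The strengths of the potentials enter only through Lemma 1, which allows the worst possible incoming messages. A natural next step is to use an edge estimate that also takes account of the computed messages. Since the induction already works with those messages, such an estimate could be substituted directly.
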